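\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbb}{\mathbb}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\qed{\rule{.08in}{.08in}}

\title{\LARGE \bf A Short Proof of Fast Consensus over\\ the Lu--Gamarra--Liu Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lu, Gamarra, and Liu: for $n\ge2$ and $0\le m\le n(n-1)$, the almost regular directed graph that they construct with $n$ vertices and $m$ arcs has algebraic connectivity $\lfloor m/(n-1)\rfloor$. When all states are measured relative to one suitably chosen vertex, the Laplacian matrix becomes triangular, and its whole spectrum can be read off without induction. The same coordinates handle the variant of the construction that starts from a directed tree with increasing labels. The known characterizations of optimal graphs for $m=n-1$ and $(n-1)^2\le m<n(n-1)$ are also reproved, by a rank count.
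\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents placed at the vertices $1,\ldots,n$ of a simple directed graph $\bbb G$, that is, one with no self-arcs or repeated arcs. In the consensus process $\dot x=-Lx$, each agent moves its state toward those of its in-neighbors. The Laplacian matrix $L=L(\bbb G)$ is given by
\begin{equation}\label{eq:L}
(Lx)_i=\sum_{j:\,(j,i)\text{ is an arc}}(x_i-x_j),\qquad x\in\R^n,
\end{equation}
where the arc $(j,i)$ has tail $j$ and head $i$.

The $i$th diagonal entry of $L$ is the in-degree $d_i$, so the trace of $L$ is the number of arcs $m$. The all-ones vector $\1$ satisfies $L\1=0$. We call the $n-1$ eigenvalues left after removing one zero the nontrivial eigenvalues; they are those of the map induced by $L$ on $\R^n/{\rm span}\{\1\}$. Eigenvalues are always counted with algebraic multiplicity. By Gershgorin's theorem, each lies in one of the discs $|z-d_i|\le d_i$ and hence has nonnegative real part. The algebraic connectivity $a(\bbb G)$, defined as the second smallest real part in the spectrum, is therefore the least real part of a nontrivial eigenvalue. It governs the rate of consensus. Since the nontrivial eigenvalues sum to $m$,
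\begin{equation}\label{eq:trace}
a(\bbb G)\le \frac{m}{n-1}.
\end{equation}

Lu, Gamarra, and Liu \cite{LGL} noted this bound and studied how closely it can be approached. Their main result \cite[Theorem~4]{LGL} is that an explicit graph $\bbb G(n,m)$ attains its integer part. They find the characteristic polynomial by induction on $n$, deleting the last vertex. This requires the in-degree sequence, an identification of the graph that remains, three lemmas on the floor function, several cases, and a separate treatment of dense graphs through complements. Lu and Liu \cite{LL} obtain the same spectrum for a larger family, with the same kind of vertex-deletion and floor-function lemmas.

Two other lines of work are close to the present one. When $n-1$ divides $m$, the graph $\bbb G(n,m)$ is a union of spanning directed stars. In that case its spectrum and diagonalizability are recorded by Fish and Sun \cite[Section~5]{FS}, who credit Nishikawa and Motter \cite{NM06}. Klee and Stamps \cite{KS} compute the spectra of undirected threshold graphs by adding a rank-one matrix that makes the Laplacian triangular, an instance of Brauer's eigenvalue shift \cite{Brauer}. Passing to differences of states, as we do, also discards a rank-one term, and is a standard device in the study of consensus.

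The contribution of this paper is the observation that, for every $m$, one choice of reference vertex in $\bbb G(n,m)$ decouples these differences completely. The main theorem then follows from a single subtraction. Its entire proof is Lemma~\ref{lem:stars} and the computation after it in Section~\ref{sec:regular}, and it uses no result of \cite{LGL} or of Section~\ref{sec:optimal}. Theorems~\ref{th:sparse}--\ref{th:main} are due to \cite{LGL} and keep their numbers from there, while Theorem~\ref{th:tree} is due to \cite{LL}.

\section{Optimal Directed Graphs}\label{sec:optimal}

We first treat the values of $m$ for which \cite{LGL} determines the exact optimum. A directed forest is a directed graph with no directed cycle and with all in-degrees at most 1. Following arcs backward from any vertex leads to a unique vertex of in-degree 0, called its root, and the vertices sharing a root form a directed tree. A directed forest with $n$ vertices and $h$ arcs thus consists of $n-h$ directed trees. The complement $\overline{\bbb G}$ of $\bbb G$ has as its arcs the pairs $(j,i)$, $j\ne i$, that are not arcs of $\bbb G$.

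\vspace{.05in}

\begin{theorem}\label{th:sparse}
Let $\bbb G$ be a simple directed graph with $n$ vertices and $n-1$ arcs. Then $a(\bbb G)=1$ if $\bbb G$ is a directed tree, and $a(\bbb G)=0$ otherwise.
\end{theorem}

\vspace{.05in}

\begin{theorem}\label{th:dense}
Let $(n-1)^2\le m<n(n-1)$. The largest value of $a(\bbb G)$ over simple directed graphs with $n$ vertices and $m$ arcs is $n-1$. It is attained exactly when $\overline{\bbb G}$ is a directed forest, which then has $m-n(n-2)$ trees.
\end{theorem}

\vspace{.05in}

Both theorems rest on the next lemma, which takes the place of the rootedness criterion and the matrix tree theorem used in \cite{LGL}.

\vspace{.05in}

\begin{lemma}\label{lem:rank}
Let $\bbb H$ be a simple directed graph with $h$ arcs. If $\bbb H$ is a directed forest, then $L(\bbb H)$ has exactly $h$ nonzero eigenvalues, all equal to 1. Otherwise, it has fewer than $h$ nonzero eigenvalues.
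\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma \ref{lem:rank}:}
If $\bbb H$ is a directed forest, list its vertices by distance from their roots. Then $L(\bbb H)$ is triangular, with $h$ ones and otherwise zeros on its diagonal.

In general, with $e_i$ denoting the $i$th unit vector and a prime denoting transposition, \eqref{eq:L} expresses $L(\bbb H)$ as a sum of $h$ rank-one matrices:
$$L(\bbb H)=\sum_{(j,i)\text{ an arc}}e_i(e_i-e_j)'.$$
If two arcs share a head, the $h$ left factors are linearly dependent. If there is a directed cycle, the right factors along it sum to zero. In either case the rank is less than $h$, and the number of nonzero eigenvalues is at most the rank.
\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem \ref{th:sparse}:}
A directed forest with $n-1$ arcs is a directed tree. By Lemma~\ref{lem:rank}, the $n-1$ nontrivial eigenvalues all equal 1 if $\bbb G$ is such a tree, and include a zero if it is not.
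\hfill$\qed$

\vspace{.05in}

The next proof follows \cite{LGL} in combining a trace count with the complement relation of \cite{AC,NM10}, which we rederive.

\vspace{.05in}

{\bf Proof of Theorem \ref{th:dense}:}
By \eqref{eq:L}, $L(\bbb G)+L(\overline{\bbb G})=nI-\1\1'$, so the two induced maps on $\R^n/{\rm span}\{\1\}$ sum to $nI$. Hence $a(\bbb G)=n-\rho$, where $\rho$ is the largest real part of a nontrivial eigenvalue of $L(\overline{\bbb G})$. The complement has $h=n(n-1)-m\ge1$ arcs, so its nonzero eigenvalues sum to $h$. Lemma~\ref{lem:rank} gives $\rho=1$ if $\overline{\bbb G}$ is a directed forest. Otherwise the sum has fewer than $h$ terms, which forces $\rho>1$. Finally, directed forests with $h$ arcs exist because $h\le n-1$, and they have $n-h=m-n(n-2)$ trees.
\hfill$\qed$

\vspace{.05in}

The remaining case involves stars. The spanning directed star rooted at $j$ consists of the $n-1$ arcs $(j,i)$ with $i\ne j$.

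\vspace{.05in}

\begin{theorem}\label{th:stars}
Let $m=l(n-1)$ with $l\in\{1,\ldots,n\}$. The largest value of $a(\bbb G)$ over simple directed graphs with $n$ vertices and $m$ arcs is $l$, and every union of $l$ spanning directed stars with distinct roots attains it.
\end{theorem}

\vspace{.05in}

This will be deduced from the main theorem in the next section.

\section{Almost Regular Directed Graphs}\label{sec:regular}

The construction of \cite{LGL} is as follows.

\vspace{.05in}

{\em Algorithm 1:} Let $n\ge2$ and $0\le m\le n(n-1)$. Begin with the vertices $1,\ldots,n$ and no arcs. For $s=1,\ldots,m$, insert the arc
$$\textstyle\big(\lceil\frac{s}{n-1}\rceil,\;v_s\big),\qquad v_s=n-((s-1)\bmod n).$$
Call the result $\bbb G(n,m)$.
\hfill$\Box$

\vspace{.05in}

The heads $v_s$ run cyclically through $n,n-1,\ldots,1$. Any two in-degrees therefore differ by at most 1, which is what it means for the graph to be almost regular. Throughout this section, put
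$$\textstyle\kappa=\lfloor\frac{m}{n-1}\rfloor,\quad r=m-\kappa(n-1),\quad c=\min\{\kappa+1,n\}.$$
Thus $0\le r\le n-2$, and $c=\kappa+1$ unless $m=n(n-1)$, in which case $r=0$. We state the main theorem with the full spectrum, which \cite{LGL} also establishes in the course of its proof.

\vspace{.05in}

\begin{theorem}\label{th:main}
For $n\ge2$ and $0\le m\le n(n-1)$, the Laplacian spectrum of $\bbb G(n,m)$ is
\begin{equation}\label{eq:spectrum}
0,\;\underbrace{\kappa,\ldots,\kappa}_{n-1-r},\;\underbrace{\kappa+1,\ldots,\kappa+1}_{r}.
\end{equation}
In particular, $a(\bbb G(n,m))=\lfloor\frac{m}{n-1}\rfloor$.
\end{theorem}

\vspace{.05in}

By \eqref{eq:trace}, this value is within less than 1 of the optimum. All that the proof needs from the algorithm is that it fills in one star at a time. This was observed in \cite[Proposition~1]{LGL}, and we verify it directly.

\vspace{.05in}

\begin{lemma}\label{lem:stars}
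The graph $\bbb G(n,m)$ is simple. It consists of the spanning directed stars rooted at $1,\ldots,\kappa$ and $r$ further arcs, all with tail $c$.
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma \ref{lem:stars}:}
Write $s=(j-1)(n-1)+p$ with $1\le p\le n-1$. The $s$th arc has tail $j$ and head $v_s\equiv1-s\equiv j-p\pmod n$. As $p$ runs from $1$ to $n-1$, the head visits each vertex other than $j$ exactly once. The first $m$ steps make up $\kappa$ such runs and $r$ steps of the next.
\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem \ref{th:main}:}
Let $b_i=1$ if $i$ is the head of one of the $r$ further arcs, and $b_i=0$ otherwise; note that $b_c=0$. By \eqref{eq:L} and Lemma~\ref{lem:stars}, for every vertex $i$,
\begin{equation}\label{eq:row}
(Lx)_i=\sum_{j=1}^{\kappa}(x_i-x_j)+b_i(x_i-x_c),
\end{equation}
since the term $j=i$, if present, is zero. Subtracting the same formula for vertex $c$ gives
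\begin{equation}\label{eq:key}
\boxed{(Lx)_i-(Lx)_c=(\kappa+b_i)(x_i-x_c).}
\end{equation}
Take as coordinates on $\R^n$ the $n-1$ differences $x_i-x_c$, $i\ne c$, followed by $x_c$. By \eqref{eq:key}, $L$ multiplies each difference by $\kappa+b_i$. By \eqref{eq:row}, $(Lx)_c$ is a combination of the differences alone. In these coordinates $L$ is therefore lower triangular, with diagonal entries $\kappa+b_i$, $i\ne c$, and $0$. Exactly $r$ of the $b_i$ equal 1, which proves \eqref{eq:spectrum}. As $n-1-r\ge1$, the second smallest eigenvalue is $\kappa$.
\hfill$\qed$

\vspace{.05in}

For example, $\bbb G(5,10)$ has $\kappa=2$, $c=3$, and further arcs $(3,2)$ and $(3,1)$. Its Laplacian multiplies $x_1-x_3$ and $x_2-x_3$ by 3, and $x_4-x_3$ and $x_5-x_3$ by 2. The spectrum is $0,2,2,3,3$.

\vspace{.05in}

{\bf Proof of Theorem \ref{th:stars}:}
By Lemma~\ref{lem:stars}, such a union becomes $\bbb G(n,l(n-1))$ once its roots are relabeled $1,\ldots,l$. By Theorem~\ref{th:main}, it attains the bound \eqref{eq:trace}.
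\hfill$\qed$

\vspace{.05in}

Identity \eqref{eq:key} also describes the eigenvectors and the consensus process itself.

\vspace{.05in}

\begin{corollary}\label{cor:flow}
The Laplacian matrix $L$ of $\bbb G(n,m)$ is diagonalizable, and every solution of $\dot x=-Lx$ satisfies
$$x_i(t)-x_c(t)=e^{-(\kappa+b_i)t}\big(x_i(0)-x_c(0)\big),\quad 1\le i\le n.$$
\end{corollary}

\vspace{.05in}

{\bf Proof of Corollary \ref{cor:flow}:}
By \eqref{eq:key}, $y=x_i-x_c$ obeys $\dot y=-(\kappa+b_i)y$, and the vectors $e_i-e_c$, $i\ne c$, are $n-1$ independent left eigenvectors. If $\kappa\ge1$, their eigenvalues are nonzero, so a left eigenvector for $0$ completes them to a basis. If $\kappa=0$, then $e_c'L=0$ by \eqref{eq:row}, and $e_c$ completes the basis.
\hfill$\qed$

\vspace{.05in}

We turn to the larger family of \cite{LL}.

\vspace{.05in}

{\em Algorithm 2:} Let $n\ge2$ and $n-1\le m\le n(n-1)$. Begin with a directed tree on $1,\ldots,n$ in which every arc $(j,i)$ has $j<i$. For $s=n,\ldots,m$, insert the arc $(u,v_s)$, where $u$ is the smallest vertex other than $v_s$ that is not yet an in-neighbor of $v_s$.
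\hfill$\Box$

\vspace{.05in}

The initial tree has the same in-degrees as $\bbb G(n,n-1)$, and the two algorithms use the same heads from then on. Their in-degrees thus agree at every step. In particular, $v_s$ has in-degree below $n-1$ before step $s$, so $u$ exists.

\vspace{.05in}

\begin{theorem}\label{th:tree}
For $n\ge2$ and $n-1\le m\le n(n-1)$, every graph produced by Algorithm 2 has Laplacian spectrum \eqref{eq:spectrum}.
\end{theorem}

\vspace{.05in}

{\bf Proof of Theorem \ref{th:tree}:}
For $m=n(n-1)$ both algorithms produce the complete graph, so assume $m<n(n-1)$ and hence $c=\kappa+1$. With $b_i$ as defined for $\bbb G(n,m)$, the in-degrees are $d_i=\kappa-1+b_i$ for $i<c$ and $d_i=\kappa+b_i$ for $i\ge c$.

An arc $(j,i)$ with $j>i$ is not in the initial tree. By the choice of $u$, its presence means that all of $\{1,\ldots,j\}\setminus\{i\}$ are in-neighbors of $i$. Every in-neighbor $j$ of $i$ therefore satisfies
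$$j\le\max\{i,\,d_i+1\}.$$
For $i<c$ this bound is $\kappa+b_i$, so the $d_i$ in-neighbors fill the set $\{1,\ldots,\kappa+b_i\}\setminus\{i\}$. For $i\ge c$ the bound is $i$, so all in-neighbors precede $i$; those of $c$ are then exactly $1,\ldots,\kappa$.

It follows that \eqref{eq:row} and \eqref{eq:key} hold for $i\le c$, while for $i>c$ the entry $(Lx)_i$ is $(\kappa+b_i)x_i$ plus a combination of $x_1,\ldots,x_{i-1}$. In the coordinates
$$x_1-x_c,\;\ldots,\;x_\kappa-x_c,\;x_c,\;x_{c+1},\;\ldots,\;x_n,$$
$L$ is again lower triangular, with diagonal entries $\kappa+b_i$ for $i\ne c$ and $0$ for $i=c$.
\hfill$\qed$

\section{Conclusion}

The spectrum of $\bbb G(n,m)$ has a direct explanation. Each spanning star adds 1 to the decay rate of every difference of states. The unfinished star adds 1 more for the differences between its leaves and its root, so measuring all states from that root separates the modes.

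Nishikawa and Motter \cite{NM10} conjectured that the spectrum \eqref{eq:spectrum} minimizes the normalized spread of the nontrivial eigenvalues for given $n$ and $m$. Lu, Urschel, and Liu \cite{LUL} have since proved this. The arguments above show that the spectrum is attained and do not address its minimality. Nor do they determine the largest algebraic connectivity for general $m$, which \eqref{eq:trace} and Theorem~\ref{th:main} place between $\lfloor\frac{m}{n-1}\rfloor$ and $\frac{m}{n-1}$.

\end{document}
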